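# Accurate or Secure: A Reconstruction Lower Bound for Distributed Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In nonnegative matrix factorization (NMF) over federated data, several parties factorize the union of their records while trying to keep them private. Qian et al. found that their sketching method DSANLS must give up either accuracy or privacy, and proposed other protocols intended to withstand any coalition without cryptography. We show that on suitable inputs every protocol faces this choice. We construct random matrices with $n$ private records, $\mathrm{polylog}(n)$ rows and an exact NMF. Split the records evenly among a fixed number $N$ of parties and run any protocol without trusted setup. With probability at least $0.99$, either the relative error exceeds $n^{-1/2}/\mathrm{polylog}(n)$, or every party except at most one has 99% of its records recovered exactly by a coalition of at most $\lceil N/2\rceil$ others. The coalition is computationally unbounded and knows $\mathrm{polylog}(n)$ random records in advance. The coalition size and the one exceptional party are optimal, and the error threshold is optimal up to polylogarithmic factors. The disclosure is avoidable if the nonnegativity constraint is dropped.

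## 1 Introduction

NMF approximates a nonnegative matrix $M$ with $m$ rows by $UV^\top$, where $U$ and $V$ are nonnegative and have $k$ columns. In the federated setting, the columns of $M$ are records, such as patient files, held by $N$ parties. The parties want a common basis $U$ without showing one another their records.

Qian et al. [1] study this problem without general secure computation. They show that DSANLS, which exchanges sketches $MS$, reveals $M$ after enough iterations [1, Theorem 3]. They then propose four protocols that exchange only copies of $U$ or sketches of it. These are declared $(N-1)$-private because the records never leave their owners, and no bound on their error is given. We ask how far this approach can be improved: can any protocol of this kind be both private and accurate?

We answer negatively. For certain matrices that have an exact NMF, almost every accurate run of any protocol lets the parties reconstruct nearly as many records as if everyone had sent their data to one party.

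Proving this raises three difficulties. First, a lower bound on communication or leaked information is not enough, since a protocol can leak half the bits of every record without revealing any record. Second, the output is tiny. In our instances $U$ needs only $\mathrm{polylog}(n)$ bits, so the disclosure must come from the search for $U$. Third, a proposed $U$ can be checked privately, because each party tests its own columns. The inputs that one $U$ factorizes therefore form a rectangle that is huge on both sides. The known criterion for unavoidable input recovery [6] requires all accepting rectangles to be thin.

We handle these difficulties by planting a solution in a system of parity equations on the records. If two groups of parties both keep a noticeable fraction of their records hidden, further solutions remain about as likely as they were before the run. A protocol cannot tell the planted solution from these rivals, so it can rarely output the planted one while both groups stay hidden. We then encode the search as an NMF with one column per record.

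Our contributions are the following.

- We prove a reconstruction theorem for all randomized protocols without trusted setup, whatever their rounds, communication or success probability (Theorem 1). The attacker is unbounded, and uses the messages across a cut and a polylogarithmic sample of records.
- We deduce that on our instances an accurate run exposes all parties but one to coalitions of at most $\lceil N/2\rceil$ parties (Theorem 2). Accurate protocols with short outputs are therefore not $\lceil N/2\rceil$-private (Theorem 3).
- We show that the coalition size, the number of exposed parties and the exponent of the error threshold cannot be improved (Theorem 4).

Sec. 2 gives the model and earlier work. Sec. 3 constructs the instances and states the main theorem. Sec. 4 derives its consequences, and Sec. 5 concludes. The two long proofs are in the appendices.

**Notations.** We write $[b]=\{1,\dots,b\}$ and $\log=\log_2$. A *database* is a tuple $x=(x_i)$ of $n\ge2$ records $x_i\in\mathbb F_2^L$. Here $n$ is a power of two and the *address* $i$ ranges over $\{0,1\}^{\log n}$. The distance $\Delta(x,x')$ is the fraction of addresses with $x_i\ne x_i'$, and balls are closed balls for $\Delta$. TV denotes total variation distance.

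## 2 Background and Related Work

### 2.1 Preliminary

#### 2.1.1 Protocols

Node $r\in[N]$, where $N\geq2$, holds a submatrix $M_r$ of columns of $M$. The nodes have independent private coins and unlimited computing power. They exchange finite bit strings over private channels and halt with probability one. Every node outputs the same $U$, and node $r$ also outputs its block $V_r$ of $V$. A run is *$\epsilon$-accurate* if
$$\|M-UV^\top\|_F\le\epsilon\|M\|_F .$$
This is the error measure of [1].

A server is a node without columns, and a shared seed is a message. Nodes may stay silent in a round. The model thus includes the protocols of [1], secure summation and added noise. It excludes secret correlated randomness from a trusted dealer.

A *cut* $(A,B)$ is a partition of the nodes. Its *transcript* $\pi$ lists the messages between the two sides, so both sides see it. For fixed inputs, the event that $\pi$ occurs is the intersection of an event on the coins of $A$ and an event on the coins of $B$. This gives the usual rectangle property
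$$\Pr[\pi\mid\text{inputs}]=\alpha(\pi,\text{inputs of }A)\,\beta(\pi,\text{inputs of }B).\tag{1}$$

**Definition 1.** A protocol is *$t$-private with error $\delta$* if, on every input, the view of each coalition of at most $t$ nodes can be sampled, up to TV distance $\delta$, from that coalition's inputs and outputs.

This is the standard formalization of [1, Definition 1].

#### 2.1.2 Concentration

Let $\hat\mu$ be the average of $D$ i.i.d. variables in $[0,1]$ with mean $\mu$. Hoeffding [17] bounds the tail beyond $\mu'$, on either side of $\mu$, by $e^{-D\,\mathrm{KL}(\mu'\|\mu)}$. The binary divergence $\mathrm{KL}(\mu'\|\mu)$ is at least $2(\mu'-\mu)^2$ and at least $(\sqrt{\mu'}-\sqrt\mu)^2$. Hence
$$\Pr[|\hat\mu-\mu|>\xi]\le2e^{-2D\xi^2},\qquad \Pr\big[|\sqrt{\hat\mu}-\sqrt\mu|>\xi\big]\le2e^{-D\xi^2}.\tag{2}$$

### 2.2 Related Work

#### 2.2.1 Secure Distributed NMF

Besides [1], Tsikhanovich et al. [2] build distributed NMF from secure sums and measure its leakage empirically. Both papers analyze particular protocols. With an honest majority, privacy is always attainable: every function on a finite domain has a $t$-private protocol with error zero when $t<N/2$ [3].

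#### 2.2.2 Unavoidable Leakage

Without an honest majority, most functions cannot be computed privately [4], and the extra information that must be revealed has been quantified [5]. The closest result we know is by Grossman, Grossman, Naor and Shulman [6]. They characterize when every accepting transcript of every deterministic or zero-error protocol reveals one party's input: all accepting rectangles must have a small side. Our theorem allows arbitrary error and holds where that criterion fails. In exchange, it concerns random instances and recovers almost all records rather than all.

In learning theory, an accurate *model* can be forced to memorize its training examples [7] or to permit their reconstruction [8]. Such a model is large enough to store the data, whereas our output is not.

#### 2.2.3 Techniques

Our encoding uses the square with two triangles from Vavasis's NP-hardness proof [9]. His reduction spends a dimension on each clause. We spend only a column on each constraint, and prove stability under approximation. Our parity equations are the Nisan–Wigderson generator [10], analyzed as in Trevisan's extractor [11], with an XOR code as in De and Vidick [12]. Extractors were applied to the two sides of a transcript by Chor and Goldreich [13], and for privacy by McGregor et al. [14]. The idea that a protocol cannot distinguish symmetric solutions appears in Raz and Wigderson [15].

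## 3 Instances That Force Disclosure

### 3.1 Encoding Constraints as Columns

Fix Boolean variables $z\in\{0,1\}^b$ and *groups* $S_1,\dots,S_c\subseteq[b]$. A *constraint* consists of nonnegative integer weights $\alpha_j,\beta_j$ and thresholds $\theta_g$. It requires
$$\mathrm{cost}_g(z):=\sum_{j\in S_g}\big(\alpha_j(1-z_j)+\beta_jz_j\big)\le\theta_g\quad\text{for all }g\in[c].$$

Put $k=3b+c$ and $m=4b+2c$. We give $\mathbb R^k$ a *block* of coordinates $(p_j,q_j,y_j)$ for each variable and a coordinate $v_g$ for each group. The unit vectors are $\mathbf p_j,\mathbf q_j,\mathbf y_j,\mathbf v_g$, and $\mathbf v=\sum_g\mathbf v_g$. Let $E\in\mathbb R^{m\times k}$ have as rows the linear forms
$$p_j,\quad q_j,\quad p_j+q_j\pm y_j\quad(j\in[b]),\qquad v_g\pm\sum_{j\in S_g}y_j\quad(g\in[c]).$$

The *data vectors* of a system of constraints are of two kinds:

- the *frame vectors* $\mathbf v_g$, $\ \mathbf p_j+\mathbf v$, $\ \mathbf q_j+\mathbf v$ and $\mathbf p_j+\mathbf q_j\pm\mathbf y_j+\mathbf v$;
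- for each constraint, the vector $\sum_j(\alpha_j\mathbf p_j+\beta_j\mathbf q_j)+\sum_g\theta_g\mathbf v_g$.

The matrix $M$ has the column $E\mathbf a$ for each data vector $\mathbf a$. Its entries are nonnegative integers, and $m$ and $k$ do not depend on the number of constraints.

**Lemma 1.** There are an absolute constant $C_0$ and a map $U\mapsto z(U)$, depending only on $b$ and the groups, with the following properties. Let $K\ge m$ bound all weights and thresholds.

1. If the system is satisfiable, then $M$ has an exact NMF with $k$ factors.
2. If $U,V\ge0$ have $k$ columns and $\|M-UV^\top\|_F\le K^{-C_0}$, then $z(U)$ satisfies the system.

### 3.2 A Planted Search Problem

Fix $n$, $L\geq1$ and $\gamma\in(0,1/2)$, and put
$$\lambda=(L+\log n)/\gamma,\qquad\rho=\gamma/5,\qquad J=\lceil20/\gamma\rceil.$$
Choose a prime $P$ between $C_1\lambda\ln\lambda$ and $2C_1\lambda\ln\lambda$, and put
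$$\ell=\lfloor P/(L+\log n)\rfloor,\qquad d=P^2,\qquad w=2P^2,\qquad W=Jw.$$
We have $\rho\ell\ge(C_1/5)\ln\lambda-1$ and $\ln W=O(\ln\lambda+\ln C_1)$. A large absolute constant $C_1$ therefore ensures
$$(1-\rho)^\ell\le\frac1{32W^2},\qquad2^{-d}\le\rho,\qquad2^{J-d}\le\frac14.\tag{3}$$

A *probe* is a string $u\in\{0,1\}^P$. We read it as $\ell$ pairs $(i_j,\omega_j)$ of an address and a mask $\omega_j\in\mathbb F_2^L$, ignoring leftover bits. Its value on a database $x$ is
$$f_x(u)=\sum_{j=1}^{\ell}\langle\omega_j,x_{i_j}\rangle\in\mathbb F_2.$$

A *seed* $s\in\mathbb F_2^d$ is an array of bits indexed by $\mathbb F_P\times\mathbb F_P$. Fix $w$ distinct polynomials of degree at most two over $\mathbb F_P$. Reading $s$ along their graphs gives $w$ probes, any two of which share at most two positions of $s$. Let $G(x,s)\in\mathbb F_2^w$ list their values. The map $G$ is linear in $x$ and reads at most $w\ell$ records.

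Given a prior on databases, a *planted instance* $(x,h)$ is drawn as follows. Draw $x$ from the prior and, independently, a uniform seed $s_0$. Then draw a uniform affine map $h:\mathbb F_2^d\to\mathbb F_2^w$ subject to $h(s_0)=G(x,s_0)$. A *solution* is a seed $s$ with $G(x,s)=h(s)$.

### 3.3 Generation of the Input Matrix

We introduce variables for the bits of $s$ and for the $w(d+1)$ coefficients of $h$. For each of the $w\ell$ reads of $G$ we introduce a *port*, which has $\log n$ address variables and $L$ value variables of its own. The groups are the ports and the set of all variables, including the gate variables added next.

**Auxiliary constraints.** A circuit of size $O(P^4)$ checks that each port has the address prescribed by $s$, and that the $w$ parities computed from the port values equal $h(s)$. With one new variable per gate, acceptance becomes a set of clauses. Unit clauses fix the coefficients of $h$. Each clause becomes a constraint that charges $1$ per false literal, with every threshold equal to the length of the clause minus one.

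**Record constraints.** Record $i$ gives one constraint. In every port, it charges $L$ for each address bit that *agrees* with $i$, and $1$ for each value bit that *differs* from $x_i$. It charges nothing outside the ports. Each port has threshold $L\log n$, and the group of all variables has the sum of these thresholds. A port with address other than $i$ costs at most $L(\log n-1)+L$, so it passes. A port with address $i$ passes exactly when its value is $x_i$.

The seeds that extend to satisfying assignments are therefore exactly the solutions. Let $M(x,h)$ be the matrix of this system. It has the following properties.

- The numbers $m$, $k$ and $K$, and all entries, are $O(P^4)=\lambda^{O(1)}$.
- There are $n$ *private columns*. The $i$-th depends only on $(i,x_i)$ and contains the bits of $x_i$ among its entries.
- There are $O(P^4)$ further columns, which depend only on $h$.
- For every planted instance, $M(x,h)$ has an exact NMF with $k$ factors.

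We set
$$\epsilon=\frac{K^{-C_0}}{\max_{x,h}\|M(x,h)\|_F}\ge\lambda^{-O(1)}n^{-1/2}.\tag{4}$$
By Lemma 1, the output $U$ of an $\epsilon$-accurate run determines a solution.

### 3.4 Theoretical Analysis

For a cut $(A,B)$, write $x=x_A+x_B$, where $x_A$ keeps the records held by $A$ and is zero elsewhere.

**Theorem 1.** Fix any assignment of the columns to nodes, any prior under which the nodes' sets of records are independent, any protocol and any cut $(A,B)$. Run the protocol on $M(x,h)$ for a planted instance. There is a computationally unbounded attack that receives the cut transcript and the records at $Q=\lambda^{O(1)}$ independent uniform addresses, and outputs $\hat x_A,\hat x_B$ such that
$$\Pr\big[\text{the run is }\epsilon\text{-accurate},\ \Delta(\hat x_A,x_A)>\gamma,\ \Delta(\hat x_B,x_B)>\gamma\big]\le\gamma.$$

The sampled addresses are independent of the run. The attack knows the protocol and the prior, and is outlined in Alg. 1.

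> **Algorithm 1: Reconstruction of $x_A$ by side $B$**
>
> **Input:** the transcript $\pi$ and $Q$ sampled records
>
> 1. Enumerate the possible values of $h$, $s_0$, $G(x_A,s_0)$ and the seed in $z(U)$.
> 2. For each, compute the law of $x_A$ given these values and $\pi$.
> 3. For each law, take a maximal disjoint family of balls of radius $\rho$ and probability at least $\rho2^{-6W}$. Collect their centres.
> 4. Return the centre that agrees best with the sample.

For the uniform prior, the sample can be removed if the prior may depend on the protocol, as it does in [8]. By averaging, the bound holds conditionally on some particular sample. Fixing those at most $Q$ records and leaving the rest uniform gives a prior for which the transcript alone suffices.

Lemma 1 and Theorem 1 are proved in Appendices A and B.

## 4 Limits of Secure Distributed NMF

### 4.1 Extension to Many Parties

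Call node $r$ *exposed* in a run if it lies on one side of a cut whose other side has at most $\lceil N/2\rceil$ nodes, and the attack by that other side recovers all but at most $\gamma n$ of the records of $r$.

**Theorem 2.** In the setting of Theorem 1, the probability that the run is $\epsilon$-accurate and two or more nodes are not exposed is at most $\gamma\lceil\log N\rceil$.

*Proof.* Give the nodes distinct labels in $\{0,1\}^{\lceil\log N\rceil}$, using complementary pairs and at most one further label. Each coordinate defines a cut whose sides have at most $\lceil N/2\rceil$ nodes. Any two nodes are separated by one of these cuts. If neither is exposed, both estimates for that cut are at distance more than $\gamma$ from the truth. Theorem 1 and a union bound finish the proof. ∎

The statement in the abstract is the case $\gamma=1/(200N)$ and $L=2\log n$.

For the rest of this section, $N$ and $\gamma$ are fixed, $L=2\log n$, the prior is uniform, and $n\to\infty$. The next lemma shows that the sample and the output cannot account for the reconstruction.

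**Lemma 2.** Suppose an adversary knows $x_B$, coins independent of $x$, and $T$ further bits that may depend arbitrarily on $x$. It guesses at least $j$ records of $A$ correctly with probability at most $2^Tn^{-j}$.

*Proof.* For fixed $x_B$ and coins there are at most $2^T$ possible guesses. Each is right at $j$ or more addresses of $A$ with probability at most $\binom nj2^{-Lj}\le n^{-j}$. ∎

The sampled addresses count as coins. The sampled values and $h$ contribute $\mathrm{polylog}(n)$ bits.

**Theorem 3.** Let $\gamma=1/100$ and split the records evenly. Suppose a protocol is $\epsilon$-accurate with probability at least $1/2$ on planted instances, its output $U$ is described by $n$ bits, and each $V_r$ is computed from $U$ and $M_r$. For large $n$, it is not $\lceil N/2\rceil$-private with error $1/5$. In particular, it is not $(N-1)$-private.

*Proof.* Take a cut with $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$ nodes. Each side holds at least $n/4$ records. By Theorem 1, one of the sides recovers at least $n/5$ records of the other with probability at least $(1/2-\gamma)/2=0.245$. On a view sampled from its inputs and outputs, it does so with probability at most $2^{n+\mathrm{polylog}(n)}n^{-n/5}=o(1)$, by Lemma 2. ∎

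The conditions on the outputs exclude protocols that satisfy Definition 1 by writing the records into the output itself.

### 4.2 Tightness

The following upper bounds use standard tools. Part 4 is a uniform convergence argument of the kind in [16].

**Theorem 4.** On planted instances there are protocols with the following properties. Each bound on recovered records holds with probability $1-o(1)$, for every attack with $\mathrm{polylog}(n)$ sampled records.

1. The run is always $\epsilon$-accurate, and each coalition of fewer than $N/2$ nodes recovers only $\mathrm{polylog}(n)$ records of the others.
2. The run is always $\epsilon$-accurate, and nodes $2,\dots,N$ together recover only $\mathrm{polylog}(n)$ records of node 1.
3. The run gives an exact factorization with $k$ factors of arbitrary sign, and each coalition recovers only $\mathrm{polylog}(n)$ records of the others.
4. For some $\epsilon'=n^{-1/2}\,\mathrm{polylog}(n)$, the run is $\epsilon'$-accurate with probability at least $1-1/n$, and each coalition recovers only $o(n)$ records of the others.

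*Proof.* We may restrict attention to $U\ge0$ with unit columns. For a unit vector $\mathbf a$, let $\phi_U(\mathbf a)=\min_{\nu\ge0}\|\mathbf a-U\nu\|\le1$. The columns of $U$ have nonnegative inner products, so a minimizer satisfies $\|\nu\|\le\|U\nu\|\le1$. Hence $|\phi_U-\phi_{U'}|\le\|U-U'\|_F$.

With the best $V$, the relative error of $U$ is $(\mathbb E\,\phi_U(\mathbf a)^2)^{1/2}$, where $\mathbf a$ is a normalized column drawn with probability proportional to its squared norm. For $\xi>0$, the admissible $U$ have a $\xi$-net $\mathcal N_\xi$ of size at most $(1+2\sqrt k/\xi)^{mk}$. Since $M$ has an exact NMF, some member of the net has relative error at most $\xi$.

For part 1, compute the best member of $\mathcal N_\epsilon$ by [3]. For part 2, send all columns to node 1, which announces that member. It is described by $\mathrm{polylog}(n)$ bits, so Lemma 2 applies in both cases.

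For part 3, each node announces $M_rM_r^\top$, which takes $\mathrm{polylog}(n)$ bits. The top $k$ eigenvectors of the sum span the columns of $M$, and Lemma 2 applies again.

For part 4, each node announces $\|M_r\|_F^2$. Node 1 can then request $D$ independent columns from the distribution above. It announces the member of $\mathcal N_{\epsilon'/3}$ with the least empirical error. Take $D=\lceil9\epsilon'^{-2}\ln(2n|\mathcal N_{\epsilon'/3}|)\rceil$. By (2), with probability at least $1-1/n$, all empirical errors are within $\epsilon'/3$ of the true ones, and then the run is $\epsilon'$-accurate. If the polylogarithmic factor in $\epsilon'$ is large enough, at most $n$ bits are sent. Lemma 2 then limits recovery to $O(n/\log n)$ records. ∎

## 5 Conclusion

The conflict between accuracy and disclosure that Qian et al. found in DSANLS affects every protocol without an honest majority or trusted setup. On our instances, a polylogarithmic window around relative error $n^{-1/2}$ separates two regimes. Above it, sampling columns keeps almost every record hidden. Below it, all parties but one lose almost all their records.

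The instances are artificial and the polylogarithmic factors are large. The attack is not efficient, so computationally secure protocols are not ruled out. We also do not claim that the four protocols of [1] leak on these instances, since they may instead fail to factorize them. It remains open whether the same disclosure can be forced at constant rank, and whether the sample can be removed for a prior chosen before the protocol.

## Appendix A: Proof of Lemma 1

**Part 1.** Let $z$ satisfy the system, and put $\mathbf t_j=\sum_{g:\,j\in S_g}\mathbf v_g$. Take the following $k$ generators:

- all $\mathbf v_g$;
- $\mathbf p_j\pm\mathbf y_j+\mathbf t_j$ and $\mathbf q_j$, if $z_j=0$;
- $\mathbf q_j\pm\mathbf y_j+\mathbf t_j$ and $\mathbf p_j$, if $z_j=1$.

The matrix $E$ maps each of them to a nonnegative vector. Their cone contains $\mathbf p_j+(1-z_j)\mathbf t_j$, $\ \mathbf q_j+z_j\mathbf t_j$ and $\mathbf p_j+\mathbf q_j\pm\mathbf y_j+\mathbf t_j$. It therefore contains the frame vectors. It also contains each constraint vector, which equals
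$$\sum_j\alpha_j\big(\mathbf p_j+(1-z_j)\mathbf t_j\big)+\sum_j\beta_j(\mathbf q_j+z_j\mathbf t_j)+\sum_g\big(\theta_g-\mathrm{cost}_g(z)\big)\mathbf v_g .$$
The images of the generators under $E$ are the required columns of $U$.

**Part 2.** Put $\eta=K^{-C_0}$. A quantity is *bounded* if its absolute value is at most $K^C$. We write $\xi\gtrsim\zeta$ for $\xi\ge\zeta-K^C\eta$, and $\xi\approx\zeta$ if both directions hold. For matrices these notions apply entrywise.

Here $C$ denotes absolute constants independent of $C_0$. Summing $K^{O(1)}$ relations, or multiplying by a bounded quantity (one that is $\gtrsim0$, for inequalities), only increases $C$. Such steps are nested a fixed number of times. We choose $C_0$ last, so that every error is below $1/(100K)$.

*Step 1: a well-conditioned basis.* Scale the nonzero columns of $U$ to unit length, adjusting $V$, and set the coefficients of zero columns to zero. For each data vector $\mathbf a$ we have $E\mathbf a\approx U\nu_{\mathbf a}$ with $\nu_{\mathbf a}\ge0$. Since $U\geq0$, we have $\|\nu_{\mathbf a}\|\le\|U\nu_{\mathbf a}\|$, so $\nu_{\mathbf a}$ is bounded.

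Each unit vector of $\mathbb R^k$ is a combination of frame vectors with coefficients in $[-1,1]$. Hence $E\approx UD$ for a bounded $k\times k$ matrix $D$. Since $\|E\mathbf a\|\ge\|\mathbf a\|$ on $\mathbb R^k$, the pseudoinverse $E^+$ is a bounded left inverse of $E$.

Put $\tilde U=E^+U$. Then $\tilde UD\approx I$, so the square matrix $\tilde U$ is invertible and $\tilde U^{-1}=D(\tilde UD)^{-1}\approx D$ is bounded. Consequently
$$E\tilde U\approx UD\tilde U\approx U,\qquad\tilde U^{-1}\mathbf a=\tilde U^{-1}E^+E\mathbf a\approx\nu_{\mathbf a}.$$
Let $\mathbf u_l$ be the columns of $\tilde U$ and $\psi_l$ the rows of $\tilde U^{-1}$. They are bounded, and for every data vector $\mathbf a$,
$$E\mathbf u_l\gtrsim0,\qquad\psi_l(\mathbf a)\gtrsim0,\qquad\psi_l(\mathbf u_l)=1,\qquad\sum_l\mathbf u_l\psi_l=I.\tag{5}$$

*Step 2: three basis vectors per block.* Suppose a row $\mathsf r$ of $E$ vanishes on a data vector $\mathbf a$. Then $\sum_l\mathsf r(\mathbf u_l)\psi_l(\mathbf a)=0$ and every term is $\gtrsim0$. Thus
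$$\mathsf r(\mathbf u_l)\,\psi_l(\mathbf a)\approx0\quad\text{for all }l.\tag{6}$$

Let $\mathbf u_l^j$ and $\psi_l^j$ be the restrictions to block $j$. The four rows of block $j$ vanish on all $\mathbf v_g$ and on the frame vectors of the other blocks. Bounded combinations of these rows give the three coordinates of block $j$. Bounded combinations of these vectors give every unit vector $\mathbf e$ outside block $j$. So (6) yields
$$\psi_l(\mathbf e)\,\mathbf u_l^j\approx0\quad\text{for all such }\mathbf e.\tag{7}$$

Put $\tau_{lj}=\langle\psi_l^j,\mathbf u_l^j\rangle$. Multiplying $\psi_l(\mathbf u_l)=1$ by $\mathbf u_l^j$ and using (7) gives $\mathbf u_l^j\approx\tau_{lj}\mathbf u_l^j$. Pairing with $\psi_l^j$ gives $\tau_{lj}(1-\tau_{lj})\approx0$. There are thus two cases.

- If $\tau_{lj}\approx0$, then $\mathbf u_l^j\approx0$.
- If $\tau_{lj}\approx1$, we say that $l$ *belongs* to $j$. Pairing (7) with $\psi_l^j$ shows that $\psi_l\approx0$ outside block $j$. In particular, $l$ belongs to no other block.

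By (5), $\sum_l\tau_{lj}=3$. So exactly three indices belong to $j$.

*Step 3: each block encodes a bit.* For $l$ belonging to $j$, write $\mathbf u_l^j=(p,q,y)$ and $\psi_l^j=(p',q',y')$. Applying (5) and (6) to the rows and frame vectors of block $j$ gives
$$p,q,p',q'\gtrsim0,\qquad|y|\lesssim p+q,\qquad|y'|\lesssim p'+q',\qquad pq'\approx qp'\approx0.$$
Hence $yy'\lesssim pp'+qq'$. Since $pp'+qq'+yy'\approx1$, we get $pp'+qq'\gtrsim1/2$.

Say that $l$ has *type $p$* if $pp'\ge1/5$. In that case, multiplying $qp'\approx0$ by $p$ and $pq'\approx0$ by $p'$ gives $q\approx q'\approx0$, and so $pp'\gtrsim1/2$. Otherwise $qq'\ge1/5$, the symmetric statements hold, and $l$ has *type $q$*.

By (5) and Step 2, the three values of $pp'$ sum to $\approx1$, and so do the three values of $qq'$. Thus two indices have one type and the third has the other. Set $z_j=0$ if two have type $p$, and $z_j=1$ otherwise. Equivalently, $z_j=0$ exactly when two indices $l\in[k]$ satisfy $p_j(\mathbf u_l)\psi_l(\mathbf p_j)\ge1/5$. This defines $z(U)$ from $U$ alone. If $\tilde U$ is singular we put $z(U)=0$.

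Suppose $z_j=0$. Each index of type $p$ has $pp'\approx1/2$, hence $1/2\approx yy'\lesssim|y|p'$. Multiplying by $p$ gives $|y|\gtrsim p$. Every other index $l\in[k]$ has $p_j(\mathbf u_l)\approx0$. The case $z_j=1$ is symmetric. Therefore, for all $j$ and $l$,
$$|y_j(\mathbf u_l)|\gtrsim(1-z_j)\,p_j(\mathbf u_l)+z_j\,q_j(\mathbf u_l).\tag{8}$$

*Step 4: the constraints hold.* Consider the linear form
$$\Phi_g=v_g-\sum_{j\in S_g}\big((1-z_j)p_j+z_jq_j\big).$$
Each $\mathbf u_l$ is $\approx0$ on all blocks except at most one. The two rows of group $g$ therefore give
$$v_g(\mathbf u_l)\gtrsim\Big|\sum_{j\in S_g}y_j(\mathbf u_l)\Big|\approx\sum_{j\in S_g}|y_j(\mathbf u_l)|.$$
By (8), $\Phi_g(\mathbf u_l)\gtrsim0$. For a constraint vector $\mathbf a$, (5) now gives
$$\theta_g-\mathrm{cost}_g(z)=\Phi_g(\mathbf a)=\sum_l\psi_l(\mathbf a)\,\Phi_g(\mathbf u_l)\gtrsim0.$$
The left side is an integer, so it is nonnegative. ∎

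## Appendix B: Proof of Theorem 1

Let $\mathbf s=(s_1,\dots,s_J)$ be independent uniform seeds, independent of the instance and the run. They appear only in the analysis. Write $G(x,\mathbf s)=(G(x,s_j))_{j\le J}\in\mathbb F_2^W$, and define $h(\mathbf s)$ likewise. A distribution on databases is *spread* if every ball of radius $\rho$ has probability at most $2^{-6W}$.

### B.1 Preliminary Lemmas

We use three lemmas, proved in Sec. B.3.

**Lemma 3.** If $X$ is spread and independent of $\mathbf s$, then $(\mathbf s,G(X,\mathbf s))$ is within TV distance $1/4$ of uniform.

**Lemma 4.** For every distribution $\mu$ on databases there are sets $H(\mu)$ and $\mathcal C(\mu)$ such that:

1. $|\mathcal C(\mu)|\le2^{6W}/\rho$, and every point of $H(\mu)$ is within $3\rho$ of $\mathcal C(\mu)$;
2. if the complement of $H(\mu)$ has probability at least $\rho$, then $\mu$ conditioned on that complement is spread.

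**Lemma 5.** A planted instance has a solution other than $s_0$ with probability at most $\rho$. Moreover, let $R$ be the event that $s_0,\dots,s_J$ are affinely independent, and $Z$ the event that $s_1,\dots,s_J$ are all solutions. For every randomized function $\hat s$ of $(x,h)$,
$$\Pr[\hat s=s_0,\ R,\ Z]\le\frac{2^{-W}}{J+1}.$$

### B.2 Proof of Theorem 1

Let $\hat s$ be the seed contained in $z(U)$. It is a solution whenever the run is $\epsilon$-accurate.

*Conditional independence.* Put
$$e=\big(\pi,\ \hat s,\ h,\ s_0,\ G(x_A,s_0)\big).$$
Node 1 can compute $\hat s$, so (1) remains valid with $\hat s$ appended to $\pi$ as a last message. If the last component of $e$ equals $\sigma$, then by linearity of $G$ the probability of $(x_A,x_B,e)$ is proportional to the product of
$$\Pr[x_A]\,\alpha(\pi,\hat s,x_A,h)\,\mathbf 1[G(x_A,s_0)=\sigma]$$
and
$$\Pr[x_B]\,\beta(\pi,\hat s,x_B,h)\,\mathbf 1[G(x_B,s_0)=h(s_0)+\sigma].$$
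So $x_A$ and $x_B$ are independent given $e$. Denote their conditional laws by $\mu_{A,e}$ and $\mu_{B,e}$.

*The lists.* Let $\mathcal L_A(\pi)$ be the union of $\mathcal C(\mu_{A,e})$ over all $e$ of positive probability that begin with $\pi$. Define $\mathcal L_B(\pi)$ likewise. Both lists depend only on $\pi$ and have size at most
$$\Lambda=2^{2d+w(d+2)+6W}/\rho.$$
Call $A$ *hidden* if $x_A\notin H(\mu_{A,e})$, and similarly for $B$. A side that is not hidden is within $3\rho$ of its list.

*Both sides are rarely hidden in an accurate run.* Let $F$ be the event that $\hat s=s_0$, both sides are hidden, and each side has probability at least $\rho$ of being hidden given $e$.

Condition on $F$ and on a value of $e$. Then $x_A$ and $x_B$ are independent of each other and of $\mathbf s$, and both are spread by Lemma 4. For fixed $\mathbf s$, let $\xi_A(\mathbf s)$ and $\xi_B(\mathbf s)$ be the TV distances of $G(x_A,\mathbf s)$ and $G(x_B,\mathbf s)$ from uniform. By Lemma 3, each has mean at most $1/4$ over $\mathbf s$.

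The event $Z$ says that $G(x_A,\mathbf s)=G(x_B,\mathbf s)+h(\mathbf s)$. Let $\varphi_A$ and $\varphi_B$ be the densities of the two sides of this equation with respect to the uniform law on $\mathbb F_2^W$. Pointwise,
$$\varphi_A\varphi_B\ge\min(\varphi_A,1)\min(\varphi_B,1)\ge1-(1-\varphi_A)_+-(1-\varphi_B)_+ .$$
Averaging over $\mathbb F_2^W$ gives
$$\Pr[Z\mid\mathbf s,e,F]\ge2^{-W}\big(1-\xi_A(\mathbf s)-\xi_B(\mathbf s)\big).$$
Given $s_0$, the event $R$ fails with probability at most $\sum_{j=1}^J2^{j-1-d}\le1/4$, by (3). Hence
$$\Pr[R,Z\mid e,F]\ge2^{-W}\,\mathbb E_{\mathbf s}[\mathbf 1_R-\xi_A-\xi_B]\ge2^{-W}/4.$$
Since $F$ implies $\hat s=s_0$, Lemma 5 gives $\Pr[F]\le4/(J+1)\le\rho$.

Now suppose the run is accurate and both sides are hidden. Then one of four events occurs:

- there is a solution other than $s_0$;
- $A$ is hidden, although this has probability less than $\rho$ given $e$;
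- the same holds for $B$;
- $F$ occurs.

Each has probability at most $\rho$. So, outside an event of probability $4\rho$, an accurate run leaves some side within $3\rho$ of its list.

*Selecting from the lists.* Let $Q=\lceil\ln(4\Lambda/\rho)/(2\rho^2)\rceil=\lambda^{O(1)}$. The sample reveals $x_A$ and $x_B$ at the sampled addresses. From each list, the attack outputs the member with the fewest disagreements on the sample, or zero if the list is empty.

By (2), except with probability $4\Lambda e^{-2Q\rho^2}\le\rho$, every empirical distance is within $\rho$ of the true distance. A list that has a member within $3\rho$ then yields an output within $5\rho=\gamma$. The exceptional events have total probability at most $5\rho=\gamma$. ∎

### B.3 Proof of Preliminary Lemmas

*Proof of Lemma 3.* Put $\chi_x(u)=(-1)^{f_x(u)}$. Averaging over the masks and then over the addresses gives
$$\mathbb E_u[\chi_x(u)\chi_{x'}(u)]=(1-\Delta(x,x'))^\ell.\tag{9}$$
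The string $\mathbf s$ has $Jd=W/2$ bits. It determines probes $u_1,\dots,u_W$, any two of which share at most two positions.

Let $T$ be a $\{0,1\}$-valued test such that the TV distance in question equals
$$\mathbb E\,T(\mathbf s,G(X,\mathbf s))-\mathbb E\,T(\mathbf s,\zeta),$$
where $\zeta\in\mathbb F_2^W$ is uniform and independent. Call $x$ *bad* if this difference exceeds $1/8$ when $X$ is replaced by $x$. It suffices to show that $\Pr[X\text{ is bad}]\le1/8$.

Fix a bad $x$, and replace $\zeta_1,\zeta_2,\dots$ in turn by $f_x(u_1),f_x(u_2),\dots$. Some step $j$ increases the expectation of $T$ by more than $1/(8W)$. For $\sigma\in\{0,1\}$ put
$$T_\sigma=T\big(\mathbf s,f_x(u_1),\dots,f_x(u_{j-1}),\sigma,\zeta_{j+1},\dots,\zeta_W\big).$$
The increase at step $j$ equals $\frac12\mathbb E[\chi_x(u_j)(T_0-T_1)]$. We can fix $\zeta_{j+1},\dots,\zeta_W$ and the bits of $\mathbf s$ outside $u_j$ without decreasing it. Then $T_0-T_1$ becomes a function $\Psi$ of $u=u_j$ with
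$$|\Psi|\le1,\qquad\mathbb E_u[\Psi\chi_x]>\frac1{4W}.\tag{10}$$

Each earlier value $f_x(u_{j'})$ now depends on at most two bits of $u$, so it is given by a table of four bits. The function $\Psi$ is determined by $T$, $j$, the fixed bits and these tables. Over all bad $x$, at most $W2^{W/2}16^W\le2^{5W}$ functions $\Psi$ arise.

Fix one of them. Suppose $x^1,\dots,x^r$ satisfy (10) and are pairwise more than $\rho$ apart. By Cauchy–Schwarz, (9) and (3),
$$\frac{r^2}{16W^2}<\mathbb E\Big(\sum_i\chi_{x^i}\Big)^2\le r+\frac{r^2}{32W^2},$$
so $r<32W^2$. The balls of radius $\rho$ around a maximal such family cover all $x$ that satisfy (10).

The bad databases are thus covered by $32W^22^{5W}$ balls. Since $X$ is spread and $W\ge16$, they have probability at most $32W^22^{-W}\le1/8$. ∎

*Proof of Lemma 4.* Call a ball of radius $\rho$ *heavy* if its probability is at least $\rho2^{-6W}$. Let $H(\mu)$ be the union of the heavy balls, and $\mathcal C(\mu)$ the set of centres of a maximal disjoint family of them. Disjointness gives the size bound. Every heavy ball meets a ball of the family, which gives the distance bound.

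After conditioning on the complement of $H(\mu)$, heavy balls have probability zero. Every other ball has probability at most $\rho2^{-6W}/\rho=2^{-6W}$. ∎

*Proof of Lemma 5.* The values of a uniform affine map at affinely independent points are independent and uniform. So, given $x$ and $s_0$, each $s\ne s_0$ is a solution with probability $2^{-w}$. The first claim follows because $2^{d-w}=2^{-d}\le\rho$.

Let $\Pr_0$ be the law in which $h$ is uniform and independent of $x,s_0,\dots,s_J$. Let $Z_0$ be the event that $s_0$ is a solution. It has probability $2^{-w}$ for every value of $(x,s_0)$, so the planted law is $\Pr_0[\,\cdot\mid Z_0]$.

The event $Y=R\cap Z_0\cap Z$ satisfies $\Pr_0[Y]\le2^{-(J+1)w}$. It is invariant under permutations of the $J+1$ seeds, and it implies that they are distinct. Under $\Pr_0$ the seeds are i.i.d. and independent of $(x,h,\hat s)$. The events $Y\cap\{\hat s=s_j\}$, for $0\le j\le J$, are therefore disjoint and equally likely. Hence
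$$\Pr[\hat s=s_0,R,Z]=2^w\,\mathrm{Pr}_0[Y,\ \hat s=s_0]\le\frac{2^{-Jw}}{J+1}.\qquad∎$$

## References

[1] Y. Qian, C. Tan, D. Ding, H. Li, and N. Mamoulis, "Fast and secure distributed nonnegative matrix factorization," arXiv:2009.02845, 2020.

[2] M. Tsikhanovich, M. Magdon-Ismail, M. Ishaq, and V. Zikas, "PD-ML-Lite: Private distributed machine learning from lightweight cryptography," arXiv:1901.07986, 2019.

[3] M. Ben-Or, S. Goldwasser, and A. Wigderson, "Completeness theorems for non-cryptographic fault-tolerant distributed computation," in *STOC*, 1988.

[4] B. Chor and E. Kushilevitz, "A zero-one law for Boolean privacy," *SIAM J. Discrete Math.*, vol. 4, 1991.

[5] R. Bar-Yehuda, B. Chor, E. Kushilevitz, and A. Orlitsky, "Privacy, additional information, and communication," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[6] O. Grossman, T. Grossman, M. Naor, and J. Shulman, "Inevitable knowledge in communication complexity and the LOCAL model," arXiv:2612.33714, 2026.

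[7] G. Brown, M. Bun, V. Feldman, A. Smith, and K. Talwar, "When is memorization of irrelevant training data necessary for high-accuracy learning?" in *STOC*, 2021.

[8] A. Levi and Y. Dagan, "A theoretical reduction from membership inference to reconstruction attacks against learners," arXiv:2611.11680, 2026.

[9] S. A. Vavasis, "On the complexity of nonnegative matrix factorization," *SIAM J. Optim.*, vol. 20, 2009.

[10] N. Nisan and A. Wigderson, "Hardness vs randomness," *J. Comput. Syst. Sci.*, vol. 49, 1994.

[11] L. Trevisan, "Extractors and pseudorandom generators," *J. ACM*, vol. 48, 2001.

[12] A. De and T. Vidick, "Near-optimal extractors against quantum storage," in *STOC*, 2010.

[13] B. Chor and O. Goldreich, "Unbiased bits from sources of weak randomness and probabilistic communication complexity," *SIAM J. Comput.*, vol. 17, 1988.

[14] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan, "The limits of two-party differential privacy," in *FOCS*, 2010.

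[15] R. Raz and A. Wigderson, "Monotone circuits for matching require linear depth," *J. ACM*, vol. 39, 1992.

[16] A. Maurer and M. Pontil, "K-dimensional coding schemes in Hilbert spaces," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[17] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.
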